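# Maximum Entropy by Simulated Annealing: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulated annealing can generate a synthetic sample that fits a set of uncertain probability statements. A theorem of Paaß says that, if the control parameter grows at a suitable rate with the sample size, the sample has nearly minimal cost and nearly the largest entropy attainable at minimal cost. In this paper we give a short and self-contained proof. It compares all empirical distributions with a single one, the most probable outcome of sampling from an optimal distribution. Changing the value of one record shows that this outcome has low cost and is shared by sufficiently many samples. Both probability statements of the theorem then follow from one inequality, for the full range of control parameters.

## 1 INTRODUCTION

Probabilistic rules supplied by experts rarely determine a joint distribution, and they may contradict each other. One remedy is to minimize a cost that measures the lack of fit and to select a minimizer with maximum entropy. The MESA-algorithm [Paaß 92] rests on the observation that simulated annealing on samples performs both tasks, although it never evaluates an entropy. Theorem 1 of that paper makes this precise.

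The original proof is the only one we know of. It first separates the optimal distributions from their competitors by a topological lemma, which involves several interdependent tolerances and two applications of the maximum theorem for correspondences. It then divides the simplex into three regions and compares them by the two-sided estimate of multinomial coefficients in [Csiszár & Körner 81].

The closest other results concern the concentration of entropy under hard constraints [Jaynes 82], for which [Oikonomou & Grünwald 15] give explicit bounds. The usual counting argument there has three ingredients. The optimum is rounded to an empirical distribution, its multinomial coefficient is bounded from below by Stirling's formula or the method of types, and the entropy lost by rounding is estimated. Large deviation principles are also available for control parameters that grow faster than the sample size [Dupuis et al. 15], but on their scale the entropy term disappears.

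In this paper we dispense with the topological lemma and replace these three ingredients by one step. We take the largest term of the multinomial distribution belonging to the exact optimum and compare it with its immediate neighbours. No estimate of a factorial is needed, and no result from the references is assumed.

The individual devices are classical. The comparison with neighbours is Moran's argument for locating the multinomial mode [Feller 68, Ch. VI, problems]; see [Elezović 26, Prop. 3.7] for a recent treatment. The polynomial count of empirical distributions and the upper bound on multinomial coefficients belong to the method of types [Csiszár & Körner 81]. That method also uses the largest multinomial term, but only for parameters that are themselves empirical distributions, and it has to prove which term is the largest. Our contribution is the observation that the term need not be identified. Moran's inequality at the optimum controls cost and entropy together, and this is enough for the theorem.

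Section 2 fixes the notation and Section 3 derives the stationary distribution. Section 4 states the theorem, and Section 5 discusses its conditions. A summary follows, and the appendix contains the complete proof.

## 2 NOTATION AND COUNTING OF SAMPLES

Let $\mathcal X=\{\xi_1,\ldots,\xi_m\}$ be a finite sample space and $\mathcal P$ the set of probability vectors on it, with distance $\|p-q\|:=\max_i|p_i-q_i|$. We put $0\log 0:=0$ and $0^0:=1$. The entropy

$$H(p):=-\sum_{i=1}^m p_i\log p_i \qquad (1)$$

is continuous on $\mathcal P$ and takes values in $[0,\log m]$. For a real-valued *cost function* $C$ on $\mathcal P$ that is bounded from below we write

$$C^*:=\inf_{p\in\mathcal P}C(p),\qquad D_\delta:=\{p\in\mathcal P\mid C(p)\le C^*+\delta\}.$$

A *sample* $X\in\mathcal X^n$ consists of $n$ records and has an empirical distribution $q(X)\in\mathcal P$. Let $\mathcal Q_n$ be the set of these distributions, and $N_n(q)$ the number of samples with $q(X)=q$. The counts $nq_i$ lie in $\{0,\ldots,n\}$, and

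$$N_n(q)=\frac{n!}{\prod_i (nq_i)!},\qquad \#\mathcal Q_n\le (n+1)^m. \qquad (2)$$

If the records are drawn independently from $p\in\mathcal P$, the empirical distribution equals $q$ with probability

$$w_p(q):=N_n(q)\prod_i p_i^{\,nq_i},\qquad\text{so that}\qquad \sum_{q\in\mathcal Q_n}w_p(q)=1. \qquad (3)$$

## 3 THE STATIONARY DISTRIBUTION OF A SYNTHETIC SAMPLE

Write $C(X):=C(q(X))$ and fix a control parameter $\beta_n>0$. Simulated annealing with cost $\beta_nC$ proposes a change from $X$ to $Y$ with probability $P^{mod}(Y\mid X)$ and accepts it with probability $\min\{1,e^{\beta_n[C(X)-C(Y)]}\}$. As in [Paaß 92], the proposals are symmetric in $X$ and $Y$ and connect any two samples in finitely many steps. In particular all samples are equally likely when the cost is constant.

For $X\ne Y$, the transition probability multiplied by $e^{-\beta_nC(X)}$ is

$$P^{mod}(Y\mid X)\,\min\{e^{-\beta_nC(X)},e^{-\beta_nC(Y)}\},$$

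which is symmetric in $X$ and $Y$. This is the familiar detailed balance relation. The chain is irreducible, so its unique stationary distribution is proportional to $e^{-\beta_nC(X)}$. The induced distribution on $\mathcal Q_n$ is

$$\Pr\nolimits_n(q)=\frac{N_n(q)\,e^{-\beta_nC(q)}}{Z_n},\qquad Z_n:=\sum_{r\in\mathcal Q_n}N_n(r)\,e^{-\beta_nC(r)}. \qquad (4)$$

## 4 MINIMAL COST AND MAXIMAL ENTROPY

The factor $N_n(q)$ in (4) favours high entropy, and the exponential factor favours low cost. The theorem gives growth rates of $\beta_n$ for which the cost takes precedence while the entropy still decides among the minimizers.

**Theorem 1** [Paaß 92]
Let $C$ be bounded from below, and suppose that there are $\delta_0,a_C,b_C>0$ such that

$$C\text{ is continuous in }D_{\delta_0}, \qquad (5)$$

$$|C(p)-C(q)|\le a_C\|p-q\|^{b_C}\quad\text{for all }p,q\in D_{\delta_0}. \qquad (6)$$

Let $\beta_n:=a_\beta n^{b_\beta}$ with $a_\beta>0$ and $1<b_\beta<1+b_C$. Then $H$ attains a maximum $H^*$ on $D_0$, and for every $\epsilon>0$ and all sufficiently large $n$

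$$\Pr\nolimits_n\big(H(q)<H^*-\epsilon\big)\le\epsilon,\qquad \Pr\nolimits_n\big(C(q)>C^*+\epsilon\big)\le\epsilon. \qquad (7)$$

If $C$ is also continuously differentiable in $D_\delta$ for some $\delta>0$, then (7) is valid whenever $1<b_\beta<2$.

Condition (5) has the meaning in which the original proof uses it: $D_{\delta_0}$ is closed, and $C$, as a function on $\mathcal P$, is continuous at each point of $D_{\delta_0}$. Both properties are automatic if $C$ is continuous on $\mathcal P$. The cost need not be convex, and the optimal distributions need not be unique or strictly positive. The proof is deferred to the appendix.

## 5 SCOPE OF THE CONDITIONS

In [Paaß 92], closedness is used at the start of the proof of Lemma 2, and continuity as a function on $\mathcal P$ is used to derive relation (22). The theorem is false if either is omitted, as two examples with $m=2$ and $\delta_0=1/2$ show.

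1. Let $C(p)=|p_1-1/2|$, except that $C(1/2,1/2)=1$. Then $C$ is continuous at each point of $D_{\delta_0}$ and satisfies (6), but $D_0$ is empty.

2. Let $C=0$ at one point with irrational coordinates and $C=1$ elsewhere. Then $D_{\delta_0}$ is closed, and the restriction of $C$ to it is continuous and satisfies (6). Yet every sample has cost $C^*+1$.

Conversely, our proof of (7) uses less than the theorem assumes. It needs only one point $p^*\in D_0$ with $H(p^*)=H^*$ at which

$$C(q)-C^*=O\big(\|q-p^*\|^{b_C}\big)\qquad\text{as }q\to p^*\text{ in }\mathcal P. \qquad (8)$$

The original proof proceeds through concentration of $q$ near the optimal set $V:=\{p\in D_0\mid H(p)=H^*\}$. This information is not lost, since it follows from (7). The compact sets $\{p\in D_\epsilon\mid H(p)\ge H^*-\epsilon\}$, $0<\epsilon\le\delta_0$, decrease to $V$ as $\epsilon\to0$. Any open set $U\supseteq V$ therefore contains them for all small $\epsilon$, and $\Pr_n(U)\to1$.

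## 6 SUMMARY

The convergence theorem behind the MESA-algorithm follows from a lower bound on one term of the normalizing constant. A suitable term is given by the most probable empirical distribution under an optimal $p^*$, and changing one record is enough to estimate it. The argument covers the Hölder case and the differentiable case together, and bounds both probabilities in (7) by $e^{-\epsilon n+o(n)}$. Like the original theorem, it concerns the stationary distribution and not the time needed to reach it.

## References

[Csiszár & Körner 81] Csiszár, I., Körner, J. (1981): *Information Theory: Coding Theorems for Discrete Memoryless Systems.* Academic Press, New York.

[Dupuis et al. 15] Dupuis, P., Laschos, V., Ramanan, K. (2015): Large Deviations for Configurations Generated by Gibbs Distributions with Energy Functionals Consisting of Singular Interaction and Weakly Confining Potentials. arXiv:1511.06928.

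[Elezović 26] Elezović, N. (2026): Multinomial Probabilities near the Mode: Integer Modes and the Complete Local Expansion. arXiv:2609.20229.

[Feller 68] Feller, W. (1968): *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley, New York.

[Jaynes 82] Jaynes, E.T. (1982): On the Rationale of Maximum-Entropy Methods. *Proceedings of the IEEE*, Vol. 70, pp. 939-952.

[Oikonomou & Grünwald 15] Oikonomou, K.N., Grünwald, P.D. (2015): Explicit Bounds for Entropy Concentration under Linear Constraints. arXiv:1107.6004, version of September 2015.

[Paaß 92] Paaß, G. (1992): MESA: Maximum Entropy by Simulated Annealing. *Proc. Eighth Conference on Uncertainty in Artificial Intelligence.* Also arXiv:1303.5422.

## 7 APPENDIX

**Lemma 2 (The most probable empirical distribution)**
Let $p\in\mathcal P$, and let $\kappa>0$ be the product of its nonzero components. For every $n\ge1$ there is an $r\in\mathcal Q_n$ with

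$$\|r-p\|\le \frac mn,\qquad N_n(r)\ge \frac{\kappa\,e^{nH(p)}}{(n+1)^m}. \qquad (9)$$

**Proof:** Let $r$ maximize $w_p$ on $\mathcal Q_n$. By (2) and (3) we have $w_p(r)\ge(n+1)^{-m}$. In particular $r_i>0$ implies $p_i>0$.

If $r_i>0$ and $j\ne i$, changing one record from $\xi_i$ to $\xi_j$ multiplies $w_p(r)$ by $\frac{nr_i}{nr_j+1}\cdot\frac{p_j}{p_i}$. This factor is at most one, so

$$nr_i\,p_j\le(nr_j+1)\,p_i.$$

The same inequality is trivial if $r_i=0$ or $i=j$. Summing over $i$ gives Moran's bound

$$nr_j\ge np_j-1\qquad\text{for all }j. \qquad (10)$$

The differences $r_j-p_j$ are thus at least $-1/n$ and add up to zero, which proves the first part of (9). The second part also follows from (10), because $p_j\le 1$:

$$(n+1)^{-m}\le w_p(r)\le N_n(r)\prod_{j:\,p_j>0}p_j^{\,np_j-1}=N_n(r)\,\frac{e^{-nH(p)}}{\kappa}.\qquad ∎$$

**Proof of Theorem 1**

Adding a constant to $C$ does not change (4), so we may assume $C^*=0$. By (5), $C$ is continuous on the nonempty compact set $D_{\delta_0}$. Hence $D_0$ is nonempty and compact, and $H$ attains its maximum $H^*$ on $D_0$ at some point $p^*$.

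Since $C$ is continuous at $p^*$, every $D_\delta$ with $\delta>0$ is a neighbourhood of $p^*$ in $\mathcal P$. Therefore (6) implies (8). In the differentiable case (8) holds with exponent 1, so the last assertion of the theorem is covered by taking $b_C=1$ below.

Apply Lemma 2 to $p^*$. By (8) and (9) the resulting $r$ satisfies $\beta_nC(r)=O(n^{b_\beta-b_C})=o(n)$, because $b_\beta<1+b_C$. Consequently

$$Z_n\ge N_n(r)\,e^{-\beta_nC(r)}\ge e^{nH^*-o(n)}.$$

For every $q\in\mathcal Q_n$, relation (3) gives $N_n(q)\,e^{-nH(q)}=w_q(q)\le1$. Inserting both bounds into (4) we obtain

$$\Pr\nolimits_n(q)\le\exp\Big(n\,[H(q)-H^*]-\beta_nC(q)+o(n)\Big), \qquad (11)$$

where the term $o(n)$ does not depend on $q$.

If $H(q)<H^*-\epsilon$, then $n[H(q)-H^*]-\beta_nC(q)\le-\epsilon n$, since $C\ge0$. If $C(q)>\epsilon$, the same expression is at most $n\log m-\epsilon\beta_n$, which is below $-\epsilon n$ for large $n$ because $b_\beta>1$. Summing (11) over the at most $(n+1)^m$ distributions concerned yields

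$$\Pr\nolimits_n\big(H(q)<H^*-\epsilon\ \text{ or }\ C(q)>\epsilon\big)\le(n+1)^m\,e^{-\epsilon n+o(n)}\longrightarrow0.$$

This proves (7). ∎
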